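\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\op}{\mathrm{op}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf Differentially Private Significance Tests for All Subset Regressions Without Bounds on the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users of privacy-protected data want to know whether a regression coefficient would be significant in the confidential data. Answering one coefficient at a time exhausts the privacy budget. We show that one $\epsilon$-differentially private synthetic dataset, built with no bounds on the data or parameters, can answer this question for every subset regression among $p$ variables. Let $\epsilon\le 1$, and let the $n$ rows be independent draws from any nonsingular Gaussian distribution. If $n\ge Cp^3/\epsilon$, then with probability $0.95$ every partial correlation is reproduced to within $Cp^{3/2}\log n/(\epsilon n)$, and every p-value to within $\sqrt n$ times that amount. For large $p$, the cubic sample size is optimal up to a constant, even for reporting the signs of overwhelmingly significant coefficients. The error in the partial correlations is then optimal up to the factor $\log n$ whenever $n\ge p^2/\epsilon^2$. For arbitrary data, a second algorithm reproduces each regression with an error governed by the effect of deleting $O(p^4/\epsilon)$ rows, at fixed precision and confidence. These two algorithms are not computationally efficient. For Gaussian rows and fixed accuracy, we also give a query server that runs in expected polynomial time.
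\end{abstract}

\section{Introduction}\label{intro}

Agencies that hold confidential records often give analysts synthetic data, or noisy answers from a server, in place of the records. An analyst who fits a regression this way needs to know whether the signs and significance levels would be the same in the confidential data. Verification servers (Reiter et al., 2009) were proposed for this purpose.

Barrientos et al.\ (2019) give such a server a test for one coefficient. Their test satisfies pure differential privacy and needs no bounds on the data or parameters. However, each coefficient uses up part of the privacy budget, and they single out the treatment of many coefficients as a key open problem. The difficulty is serious because analysts try many specifications. With $p$ variables there are $p(p-1)2^{p-2}$ choices of a response, a predictor of interest and a set of controls.

The obvious remedy is to release a private covariance matrix, from which every regression can be computed. This gives up one of the two features of the original test. Pure differentially private estimators need known bounds on the parameters, and their sample sizes diverge as the bounds are relaxed (Bun et al., 2019; Hopkins et al., 2023). Indeed, without bounds, no finite sample allows even one mean or slope to be estimated under pure privacy (Hardt and Talwar, 2010). Estimators that avoid bounds satisfy only approximate differential privacy (Brown et al., 2023; Hopkins et al., 2023).

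In this article, we show that both features can be kept while answering all the significance queries at once, and we determine the cost. Throughout, $0<\epsilon\le1$, and $C$ and $c$ denote positive universal constants whose values may change. Our results are as follows.

\begin{itemize}
\item[i)] For Gaussian rows with any mean and any nonsingular covariance, $n\ge Cp^3/\epsilon$ rows suffice. With probability $0.95$, one $\epsilon$-differentially private synthetic dataset reproduces every confidential partial correlation to within $Cp^{3/2}\log n/(\epsilon n)$, and every p-value to within $Cp^{3/2}\log n/(\epsilon\sqrt n)$ (Theorem \ref{main}).
\item[ii)] The cubic threshold is sharp. If $p\ge32$ and $p+2\le n\le cp^3/\epsilon$, then for some Gaussian distribution any given $\epsilon$-differentially private algorithm is likely to miss the sign of a coefficient whose $t$-statistic is as large as we please (Theorem \ref{lower1}). For large $p$ and $n\ge p^2/\epsilon^2$, the rate $p^{3/2}/(\epsilon n)$ cannot be improved even under $(\epsilon,\epsilon/p)$-differential privacy (Theorem \ref{lower2}).
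\item[iii)] For every dataset, with no model at all, one release reproduces each regression up to the effect on that regression of deleting $O(p^4/\epsilon)$ rows, at fixed precision and confidence (Theorem \ref{anydata}).
\item[iv)] For Gaussian rows, fixed accuracy and regressions with at most $k$ predictors, order $pk^2\log^2(ep/k)/\epsilon$ rows suffice. For $k\ge3$ and $p\ge32$, the lower bound in ii) becomes $cpk^2\log(ep/k)/\epsilon$.
\end{itemize}

Approximate privacy needs only about $p^2/\epsilon$ rows at fixed accuracy (Hopkins et al., 2023). Thus ii) separates pure from approximate privacy for a task whose answers all lie in $[-1,1]$. In the range where both i) and Theorem \ref{lower2} apply, on the other hand, pure privacy and the absence of bounds together cost at most a factor of order $\log n$.

The starting point is that significance is a scale-free property, decided by the signs of polynomials in the Gram matrix. The cone of Gram matrices is unbounded, but at fixed precision it produces only $\exp\{O(p^3)\}$ tables of partial correlations. We release a public representative of approximately the right table. Its coefficients may have entirely wrong magnitudes, while its significance levels are right.

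To our knowledge, no earlier pure differentially private method answers all these queries from polynomially many rows without bounds. Private tests for a given regression hypothesis include those of Sheffet (2017), Alabi and Vadhan (2022), Kazan et al.\ (2023) and Brown et al.\ (2026). Sheen and Zhou (2026) study synthetic data with verification in linear regression.

We use several ideas from elsewhere. Counting configurations with the theorem of Warren (1968) is due to Goodman and Pollack (1986) and Alon (1986). Cubic exponents of the same origin appear for matroids in Nelson (2018) and for signs of minors in Boege et al.\ (2024). Our dimension reduction follows Magen (2007). Scores that count deleted rows come from the inverse sensitivity and shifted inverse mechanisms (Asi and Duchi, 2020; Fang et al., 2022). Algorithm 2 combines a restricted exponential mechanism (Brown et al., 2021) with uniform mixing (see Lin et al., 2025). It also imitates Gaussian noise under pure privacy, a goal pursued by the quasi-Gaussian mechanism of arXiv:2612.20070 (2026); we prove the version we need. The lower bounds use packing (Hardt and Talwar, 2010), reconstruction (Dinur and Nissim, 2003) and fingerprinting (Bun et al., 2014). Narayanan (2023) obtains the exponent $3/2$ for estimating a population covariance in spectral norm. Theorem \ref{lower2} shows that it already arises for the sample partial correlations.

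Section \ref{review} reviews differential privacy. Section \ref{method} presents the algorithms, and Section \ref{theory} establishes their accuracy. Section \ref{lower} gives the lower bounds. Section \ref{server} describes the efficient server, and Section \ref{conclusion} discusses what remains open.

\section{Review of Differential Privacy}\label{review}

A dataset $\bD$ has $n$ rows, and $n$ is public. Two datasets are neighbors if they differ in one row.

\begin{definition}[Dwork et al., 2006, for $\delta=0$]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $P\{\mathcal A(\bD)\in F\}\le e^\epsilon P\{\mathcal A(\bD')\in F\}+\delta$ for all neighbors $\bD,\bD'$ and all measurable $F$. When $\delta=0$, the privacy is called pure and we write $\epsilon$-DP.
\end{definition}

Post-processing preserves these guarantees. Under $\epsilon$-DP, the probabilities of an event under any two datasets differ by a factor of at most $e^{\epsilon n}$. If positive weights $\omega(g,\bD)$ change by a factor of at most $e^{\epsilon/2}$ between neighbors, then drawing $g$ with probability or density proportional to $\omega(g,\bD)$ is $\epsilon$-DP. This is the exponential mechanism (McSherry and Talwar, 2007).

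Let $\bD_{-A}$ be $\bD$ with the rows indexed by $A$ deleted. Consider a property of collections of rows that is preserved when rows are deleted. Its \emph{deletion count} is the least $|A|$ such that $\bD_{-A}$ has the property, with $\min\emptyset=\infty$. A deletion count changes by at most one between neighbors. Indeed, if $\bD$ and $\bD'$ differ in row $i$ and $A$ works for $\bD$, then $A\cup\{i\}$ works for $\bD'$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the operator norm. We write $G\preceq G'$ if $G'-G$ is positive semidefinite. We use three standard facts about Gaussian variables.

\begin{itemize}
\item[\bf G1.] If $X$ is an $h\times s$ standard Gaussian matrix, then with probability at least $1-2e^{-x^2/2}$ we have $\bigl|\|Xw\|-\sqrt h\bigr|\le\sqrt s+x$ for all unit vectors $w$ (Davidson and Szarek, 2001).
\item[\bf G2.] If $F$ is a locally Lipschitz function of a standard Gaussian vector and $r\ge2$, then $\|F-EF\|_{L^r}\le C\sqrt r\,\bigl\|\,\|\nabla F\|\,\bigr\|_{L^r}$ (Pisier, 1986).
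\item[\bf G3.] If $\xi$ is a standard Gaussian vector and $\cT$ is closed, then $E\exp\{\mathrm{dist}(\xi,\cT)^2/4\}\le1/P\{\xi\in\cT\}$ (Maurey, 1991).
\end{itemize}

\section{The Differentially Private Synthetic Data}\label{method}

Let $\bD$ have rows $x_1,\dots,x_n\in\mathbb R^p$, with $p\ge2$ and $n\ge p+2$. Put $q=p+1$ and $z_i=(1,x_i^\top)^\top$, with coordinates indexed by $0,\dots,p$. The Gram matrix is $G(\bD)=\sum_iz_iz_i^\top$.

A \emph{query} $u=(j,l,S)$ concerns the coefficient of variable $j$ when variable $l$ is regressed on an intercept, variable $j$ and the variables in $S\subseteq\{1,\dots,p\}\setminus\{j,l\}$. It has $|S|+1$ predictors. For a $q\times q$ matrix $G\succeq0$, define the $2\times2$ matrix $R_u(G)$ by
\begin{equation}\label{residual}
v^\top R_u(G)v=\min\bigl\{w^\top Gw:\ (w_j,w_l)^\top=v,\ \ w_i=0\text{ for }i\notin S\cup\{0,j,l\}\bigr\}.
\end{equation}
For $G=G(\bD)$, this is the cross-product matrix of the residuals of variables $j$ and $l$ after adjusting for the intercept and $S$. By \eqref{residual}, $R_u$ is homogeneous and preserves the order $\preceq$.

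The partial correlation $\rho_u(G)$ is the correlation of $R_u(G)$, taken to be zero if a diagonal entry vanishes. The usual $t$-statistic is
\[
T_u=\sqrt\nu\,\rho_u\big/\sqrt{1-\rho_u^2},\qquad \nu=n-|S|-2 .
\]
For $1\le k\le p-1$, we measure error by
\[
\Delta_k(G,G')=\max\{|\rho_u(G)-\rho_u(G')|:\ u\text{ has at most }k\text{ predictors}\},
\]
and we write $\Delta=\Delta_{p-1}$.

The two-sided p-value equals $2\int_{|\rho_u|}^1(1-s^2)^{\nu/2-1}ds/\mathrm B(1/2,\nu/2)$. Since $\nu\ge2$ and $1/\mathrm B(1/2,\nu/2)\le\sqrt{\nu/(2\pi)}$,
\begin{equation}\label{pvalues}
\text{the p-values from $G$ and $G'$ differ by at most }\sqrt n\,\Delta(G,G')\text{ for every query.}
\end{equation}

Releasing a matrix $G$ amounts to releasing synthetic data. Let $G_*$ be the $p\times p$ matrix obtained by minimizing $w^\top Gw$ over $w_0$. Let $U$ be a fixed $n\times p$ matrix with orthonormal columns that each sum to zero. The dataset $UG_*^{1/2}$ then has partial correlations $\rho_u(G)$. We therefore describe our algorithms as returning a matrix.

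\subsection{A finite set of candidates}

We first record that partial correlations are stable under relative perturbations.

\begin{lemma}\label{stable}
If $a_1R_u(G)\preceq R_u(G')\preceq a_2R_u(G)$ with $0<a_1\le a_2$, then $|\rho_u(G)-\rho_u(G')|\le\log(a_2/a_1)$.
\end{lemma}

\begin{proof}
The two matrices have the same kernel. If they are singular, they are proportional and have the same correlation. For a nonsingular $M\succeq0$ with correlation $\rho$,
\[
\sup_{s\ge0}\log\frac{M_{11}+2sM_{12}+s^2M_{22}}{M_{11}-2sM_{12}+s^2M_{22}}=2\,\mathrm{artanh}(\max\{\rho,0\}).
\]
The left side differs by at most $\log(a_2/a_1)$ between our two matrices. So the positive parts of the correlations differ by at most half this amount. Taking $s\le0$ gives the same bound for the negative parts.
\end{proof}

Put $\Lambda_k=k\log(ep/k)$, and note that $\max\{k,\log p\}\le\Lambda_k\le p$.

\begin{theorem}\label{net}
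For each $k$ and each integer $L\ge1$, there is a finite set $\cN$ of positive semidefinite matrices with
\[
\log|\cN|\le Cp\min\{p,L^2\Lambda_k\}(\Lambda_k+\log L)\le Cp^2(p+\log L),
\]
and a measurable map $\pi$ into $\cN$, such that $\Delta_k(G,\pi(G))\le1/L$ for every $G\succeq0$. Moreover, $\pi(G)$ is positive definite whenever $G$ is.
\end{theorem}

\begin{proof}
The \emph{table} of $G$ is the list of the signs of $\rho_u(G)-i/L$, over queries with at most $k$ predictors and integers $|i|\le L$. Two matrices with the same table are within $1/L$ in $\Delta_k$.

We count the tables of matrices $G=BB^\top$ with $B\in\mathbb R^{q\times r}$. Let $m_J$ be the principal minor of $G$ on $J$, with $m_\emptyset=1$. Let $m_{jl|J}$ be the minor with rows $(J,j)$ and columns $(J,l)$. For $u=(j,l,S)$, take a maximal $J\subseteq S\cup\{0\}$ with $m_J\ne0$. The entries of $R_u(G)$ are $m_{jj|J}$, $m_{jl|J}$ and $m_{ll|J}$, each divided by $m_J$. Hence the table is determined by the signs of
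\begin{equation}\label{polys}
m_J,\qquad m_{jl|J},\qquad L^2m_{jl|J}^2-i^2m_{jj|J}m_{ll|J},
\end{equation}
where $|J|\le k$, $1\le i\le L$, and $j,l\notin J$ may coincide. These are at most $Le^{C\Lambda_k}$ polynomials of degree at most $4(k+1)$ in the $qr$ entries of $B$.

By Warren's theorem, $s$ real polynomials of degree at most $t$ in $v$ variables realize at most $(8ets)^v$ sign vectors in $\{-1,0,1\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995). Matrices of rank at most $r$ therefore have at most
\begin{equation}\label{count}
\exp\{Cpr(\Lambda_k+\log L)\}
\end{equation}
tables. Taking $r=q$ and one matrix for each table gives the bound with $p$ in the minimum.

For the other bound, let $G'$ be the average of $r=\lceil CL^2\Lambda_k\rceil$ outer products of independent $N(0,G)$ vectors. There are at most $e^{C\Lambda_k}$ principal submatrices of size at most $k+2$. By {\bf G1} and a union bound, with positive probability each such submatrix of $G'$ lies between $1-1/(6L)$ and $1+1/(6L)$ times that of $G$. Then $\Delta_k(G,G')\le1/(2L)$ by Lemma \ref{stable}. Now apply \eqref{count} with this $r$ and with $2L$ in place of $L$.

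Finally, carry out this construction at precision $1/(2L)$. For each resulting candidate, add one positive definite matrix within $1/(2L)$ of it, if there is one. List the positive definite candidates first, and let $\pi(G)$ be the first candidate within $1/L$ of $G$.
\end{proof}

\subsection{The algorithms}

The first algorithm favors candidates that resemble a matrix lying between the full Gram matrix and a trimmed one.

\medskip
\noindent{\bf Algorithm 1.} The inputs are $k$, $L$, an integer $K\ge0$ and $\gamma\in[0,1)$. Let $\cN$ be as in Theorem \ref{net}. For $G\succeq0$ and $g\in\cN$, define
\begin{align*}
s_1(G,\bD)&=\min\{|A|:\ G\not\preceq G(\bD_{-A})\},\\
s_2(G,\bD)&=\min\{|A|:\ (1-\gamma)G(\bD_{-A})\preceq G\},\\
s(g,\bD)&=\max_{G:\,\Delta_k(G,g)\le1/L}\ \min\{s_1(G,\bD),\ K+1-s_2(G,\bD)\}.
\end{align*}
Release $\tilde G=g$ with probability proportional to $\exp\{\epsilon s(g,\bD)/2\}$.

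\medskip
The error of Algorithm 1 grows with $\log|\cN|$. Our second algorithm pays for $\log|\cN|$ only in its minimum sample size. It chooses an internal scale matrix $H$, which is never released, and perturbs the Gram matrix on that scale.

Fix a failure probability $\beta\in(0,1/10]$, and put $b=\log(1/\beta)$ and $\ell=\log(n/\beta)$. Identify the symmetric $q\times q$ matrices, under the Frobenius inner product, with $\mathbb R^d$, where $d=q(q+1)/2$. We call a family of vectors $a_i\in\mathbb R^d$ \emph{$\lambda$-balanced} if
\[
\Bigl\|\sum_{i\in A}a_i\Bigr\|\le\lambda\bigl(\sqrt{d|A|}+\ell|A|\bigr)\qquad\text{for every subfamily }A .
\]
For $H\succ0$, let $a_i(H)=H^{-1/2}z_iz_i^\top H^{-1/2}-I$. Let $[x]_\tau$ denote $x$ truncated to $[-\tau,\tau]$.

We also use the measure $\mu(dH)=\det(H)^{-(q+1)/2}dH$ on the positive definite matrices. Here Lebesgue measure is scaled so that the unit ball of $\|\cdot\|_\op$ has volume one. The measure $\mu$ is invariant under $H\mapsto MHM^\top$ for invertible $M$. Reducing to $H_0=I$ and bounding the determinant gives, for all $H_0\succ0$ and $0<\eta<1$,
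\begin{equation}\label{volumes}
\mu\{H_0/8\preceq H\preceq8H_0\}\le64^d,\qquad
\mu\{(1-\eta)H_0\preceq H\preceq(1+\eta)H_0\}\ge(\eta/2)^d .
\end{equation}

\medskip
\noindent{\bf Algorithm 2.} The inputs are $\beta$ and $\kappa\ge1$. Take $\cN$ and $\pi$ from Theorem \ref{net} with $k=p-1$ and $L=\lceil\epsilon n\rceil$. Set
\begin{gather*}
m=\Bigl\lceil\tfrac4\epsilon\log\bigl\{1+|\cN|(512\sqrt q)^d/\beta\bigr\}\Bigr\rceil,\qquad \lambda=28\kappa,\\
R=16\sqrt{d+b},\qquad \tau=8\lambda R\ell,\qquad \sigma=16\tau/\epsilon .
\end{gather*}
\begin{itemize}
\item[i)] For each $H\succ0$, define a distribution $P_{H,\bD}$ on $\cN$ as follows. Draw $\theta\in\mathbb R^d$ with density proportional to $e^{-\Phi(\theta)}$, where
\begin{equation}\label{Phi}
\Phi(\theta)=\max_{\|\xi\|\le R}\Bigl\{\frac1\sigma\Bigl(\langle\theta,\xi\rangle-\sum_{i=1}^n\bigl[\langle\xi,a_i(H)\rangle\bigr]_\tau\Bigr)-\frac{\|\xi\|^2}2\Bigr\}.
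\end{equation}
Form $\hat G=H^{1/2}(\theta+nI)H^{1/2}$, and replace it by $I$ if it is not positive definite. Then $P_{H,\bD}$ is the distribution of $\pi(\hat G)$.
\item[ii)] Score each $H$ by $f(H,\bD)=\max\{0,\min\{f_1-m,\ m+1-f_2\}\}$, where
\begin{align*}
f_1&=\min\{|A|:\ nH/4\not\preceq G(\bD_{-A})\},\\
f_2&=\min\{|A|:\ G(\bD_{-A})\preceq2nH\text{ and }(a_i(H))_{i\notin A}\text{ is $2\kappa$-balanced}\}.
\end{align*}
\item[iii)] Release $\tilde G=g\in\cN$ with probability proportional to
\[
\omega(g,\bD)=64^d+\int\bigl(e^{\epsilon f(H,\bD)/4}-1\bigr)P_{H,\bD}(g)\,\mu(dH).
\]
\end{itemize}

The density in step i) is well defined because $\Phi$ grows linearly in $\|\theta\|$. The next proof shows that the integral in step iii) is finite.

\begin{theorem}\label{privacy}
Algorithms 1 and 2 are $\epsilon$-DP on all of $(\mathbb R^p)^n$, for all values of their inputs.
\end{theorem}

\begin{proof}
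The quantities $s_1,s_2,f_1,f_2$ are deletion counts. So $s$ and $f$ change by at most one between neighbors, which proves the claim for Algorithm 1.

Suppose $f(H,\bD)\ge1$ and $f(H',\bD)\ge1$. Since $f_2\le m$ at $H$ and $f_1>m$ at $H'$, there is a set $A$ with $nH'/4\preceq G(\bD_{-A})\preceq2nH$. By symmetry,
\begin{equation}\label{comparable}
H/8\preceq H'\preceq8H .
\end{equation}
By \eqref{volumes}, $\mu\{H:f(H,\bD)\ge1\}\le64^d$ for every $\bD$.

Let $\bD$ and $\bD'$ be neighbors. Changing one row changes $\Phi$ by at most $2\tau/\sigma=\epsilon/8$. Hence $P_{H,\bD'}(g)\le\min\{1,e^{\epsilon/4}P_{H,\bD}(g)\}$. Also,
\[
e^{\epsilon f(H,\bD')/4}-1\le e^{\epsilon/4}\bigl(e^{\epsilon f(H,\bD)/4}-1\bigr)+(e^{\epsilon/4}-1)\,\mathbb I\{f(H,\bD')\ge1\}.
\]
It follows that
\[
\omega(g,\bD')\le64^d+e^{\epsilon/2}\{\omega(g,\bD)-64^d\}+(e^{\epsilon/4}-1)64^d\le e^{\epsilon/2}\omega(g,\bD).\qedhere
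\]
\end{proof}

\section{Theoretical Properties}\label{theory}

We first analyze Algorithm 1 with no assumptions on the data. We then analyze Algorithm 2 under two deterministic conditions, and verify these conditions for Gaussian rows.

\subsection{Accuracy for arbitrary data}

We need one trimmed Gram matrix that lies below all lightly trimmed ones. We obtain it by repeatedly removing volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023).

\begin{lemma}\label{trim}
For every $\bD$ and integer $h\ge1$, there is a set $B$ of at most $2qh$ rows such that $G(\bD_{-B})\preceq G(\bD_{-A})$ whenever $|A|\le h$.
\end{lemma}

\begin{proof}
Write $G_A=\sum_{i\in A}z_iz_i^\top$. We claim that any collection of rows has a subset $B_1$ of size at most $2q$ with $z_iz_i^\top\preceq G_{B_1}$ for every row $i$ in the collection.

If there are at most $2q$ rows, take all of them. Otherwise, work in their span and choose $B_1$ of size $2q$ to maximize $\det G_{B_1}$. Adding a further row $z$ multiplies the determinant by $1+z^\top G_{B_1}^{-1}z$. The $2q+1$ leverages in the enlarged set sum to at most $q$, so one of them is below $1/2$. Deleting that row multiplies the determinant by more than $1/2$. Maximality gives $z^\top G_{B_1}^{-1}z<1$, which proves the claim.

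Choose such sets $B_1,\dots,B_h$ in turn, each from the rows not yet chosen, and let $B$ be their union. If $|A|\le h$, at least $h-|A\cap B|\ge|A\setminus B|$ of these sets are disjoint from $A$. Assign a different one to each row of $A\setminus B$. This gives $G_{A\setminus B}\preceq G_{B\setminus A}$. Adding $G(\bD_{-(A\cup B)})$ to both sides completes the proof.
\end{proof}

For a query $u$, let $\phi_u(K)$ be the least $\phi\in[0,1]$ such that
\[
R_u(G(\bD_{-A}))\succeq(1-\phi)R_u(G(\bD))\qquad\text{whenever }|A|\le K .
\]
This is the largest fraction of the residual variation in that regression that can be removed by deleting $K$ rows.

\begin{theorem}\label{anydata}
Let $h=\lceil(2/\epsilon)\log(|\cN|/\beta)\rceil$, so that $h\le C(p^3+p^2\log L+b)/\epsilon$.
\begin{itemize}
\item[(a)] Run Algorithm 1 with $\gamma=0$ and $K=(2q+1)h$. For every $\bD$, with probability at least $1-\beta$, all queries with at most $k$ predictors satisfy
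\[
|\rho_u(\tilde G)-\rho_u(G(\bD))|\le\frac1L+\log\frac1{1-\phi_u(K)} .
\]
\item[(b)] Run Algorithm 1 with $K=h$. If $G(\bD_{-A})\succeq(1-\gamma)G(\bD)$ whenever $|A|\le h$, then with probability at least $1-\beta$,
\[
\Delta_k(\tilde G,G(\bD))\le\frac1L+2\log\frac1{1-\gamma}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
In case (a), let $G_0=G(\bD_{-B})$ with $B$ from Lemma \ref{trim}. In case (b), let $G_0=(1-\gamma)G(\bD)$. In both cases $s_1(G_0,\bD)>h$ and $K+1-s_2(G_0,\bD)>h$, so $s(\pi(G_0),\bD)>h$. The probability that $s(\tilde G,\bD)\le0$ is therefore at most $|\cN|e^{-\epsilon h/2}\le\beta$.

If $s(\tilde G,\bD)\ge1$, there are a matrix $G$ and a set $A$ with
\[
\Delta_k(G,\tilde G)\le1/L,\qquad |A|\le K,\qquad(1-\gamma)G(\bD_{-A})\preceq G\preceq G(\bD).
\]
Apply $R_u$ to the last relation and use Lemma \ref{stable}.
\end{proof}

The bound in (a) is specific to each regression. An outlier or a rare category in one variable has no effect on the guarantee for regressions that omit that variable.

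\subsection{Accuracy on the scale of the $t$-statistics}

By \eqref{pvalues}, errors that are small compared with $n^{-1/2}$ preserve significance levels. To bound the error of Algorithm 2, we assume that some $H_0\succ0$ satisfies the following two conditions. The algorithm does not know $H_0$, and neither condition restricts its scale or condition number.

\medskip
\noindent{\bf Assumption A1.} {\it $G(\bD)\preceq3nH_0/2$, and $G(\bD_{-A})\succeq nH_0/2$ whenever $|A|\le2m$.}

\medskip
\noindent{\bf Assumption A2.} {\it The family $a_1(H_0),\dots,a_n(H_0)$ is $\kappa$-balanced.}

\medskip
The main step is to show that, for a balanced family, step i) adds almost exactly Gaussian noise.

\begin{lemma}\label{gauss}
If the vectors $a_i=a_i(H)$ are $\lambda$-balanced, then the distribution of $v=(\theta-\sum_ia_i)/\sigma$ is within $\beta$ of $N(0,I_d)$ in total variation.
\end{lemma}

\begin{proof}
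In terms of $v$, equation \eqref{Phi} reads
\[
\Phi=\max_{\|\xi\|\le R}\bigl\{\langle v,\xi\rangle-\|\xi\|^2/2+Y(\xi)\bigr\},\qquad
Y(\xi)=\frac1\sigma\sum_i\bigl(\langle\xi,a_i\rangle-[\langle\xi,a_i\rangle]_\tau\bigr).
\]
Let $\cT=\{\xi:\|\xi\|\le R,\ \max_i|\langle\xi,a_i\rangle|\le\tau/2\}$. We claim that
\begin{equation}\label{key}
|Y(\xi)|\le\mathrm{dist}(\xi,\cT)^2/16\qquad\text{for }\|\xi\|\le R .
\end{equation}
Write $\xi=\xi_0+\zeta$, where $\xi_0$ is the nearest point of $\cT$. Since $0\in\cT$, we have $\|\zeta\|\le R$. Let $A=\{i:|\langle\xi,a_i\rangle|>\tau\}$ and $h=|A|$. Splitting $A$ by the sign of $\langle\zeta,a_i\rangle$ and using balance gives
\begin{align*}
\sigma|Y(\xi)|&\le\sum_{i\in A}|\langle\zeta,a_i\rangle|-\frac{h\tau}2
\le2\lambda\|\zeta\|\bigl(\sqrt{dh}+\ell h\bigr)-\frac{h\tau}2\\
&\le2\lambda\|\zeta\|\sqrt{dh}-\frac{h\tau}4\le\frac{4\lambda^2d\|\zeta\|^2}\tau .
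\end{align*}
The third inequality uses $\tau=8\lambda R\ell$, and the fourth maximizes over $h$. Since $\sigma\ge\tau\ge8\lambda\sqrt d$, \eqref{key} follows.

Next, a standard Gaussian vector $\xi$ lies in $\cT$ with probability at least $1-\beta/10$. Indeed, $P\{\|\xi\|>R\}\le\beta/20$ by {\bf G1}, and balance gives $\|a_i\|\le\lambda(\sqrt d+\ell)$. If $\ell\ge\sqrt d$, then $\|\xi\|\le R$ already implies $|\langle\xi,a_i\rangle|\le\tau/4$. If $\ell<\sqrt d$, then $\tau/2\ge32\ell\|a_i\|$, and the remaining constraints fail with probability at most $2ne^{-512\ell^2}\le\beta/20$.

We now compare $\psi(v)=(2\pi)^{-d/2}e^{-\Phi}$ with the Gaussian density. If $v\in\cT$, the expression being maximized is $\|v\|^2/2-\|\xi-v\|^2/2+Y(\xi)$. By \eqref{key}, its maximum is $\|v\|^2/2$, attained at $\xi=v$. So $\psi$ equals the Gaussian density on $\cT$.

If $\|v\|\le R$, taking $\xi=v$ gives $\Phi\ge\|v\|^2/2-\mathrm{dist}(v,\cT)^2/16$. By {\bf G3}, the integral of $\psi$ over this ball is at most $1/(1-\beta/10)$.

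If $\|v\|>R$, taking $\xi=Rv/\|v\|$ gives $\Phi\ge R\|v\|-9R^2/16\ge R^2/8+R\|v\|/8$. Since $\|v\|\ge\|v\|_1/\sqrt d$, the integral of $\psi$ outside the ball is at most $e^{-R^2/8}(16\sqrt d/R)^d\le\beta/10$.

Thus $\int\psi\le1+\beta/4$, and the total variation distance is at most $1-(1-\beta/10)/(1+\beta/4)\le\beta$.
\end{proof}

\begin{theorem}\label{fine}
Under {\bf A1} and {\bf A2}, with probability at least $1-3\beta$ the output of Algorithm 2 is positive definite and satisfies
\begin{equation}\label{rate}
\Delta(\tilde G,G(\bD))\le C\kappa\,\frac{\sqrt{(p^2+b)(p+b)}\,\log(n/\beta)}{\epsilon n}.
\end{equation}
\end{theorem}

\begin{proof}
The output distribution is a mixture. It gives weight $64^d|\cN|$ to the uniform distribution on $\cN$, and weight $(e^{\epsilon f(H,\bD)/4}-1)\mu(dH)$ to $P_{H,\bD}$. For $H\succ0$, put $M=H^{-1/2}H_0^{1/2}$, so that
\begin{equation}\label{change}
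a_i(H)=Ma_i(H_0)M^\top+(MM^\top-I).
\end{equation}

\emph{Step 1: The uniform component is unlikely.} Let $\eta=1/(4\sqrt q)$, and suppose that $(1-\eta)H_0\preceq H\preceq(1+\eta)H_0$. Then $\|M\|_\op^2\le4/3$ and $\|MM^\top-I\|\le1/3$. By \eqref{change} and {\bf A2}, the $a_i(H)$ are $2\kappa$-balanced. With {\bf A1}, this gives $f_2=0$ and $f_1>2m$, so $f(H,\bD)=m+1$. By \eqref{volumes} and the choice of $m$, these matrices have total weight at least
\[
(e^{\epsilon m/4}-1)(8\sqrt q)^{-d}\ge64^d|\cN|/\beta .
\]
So the uniform component has probability at most $\beta$.

\emph{Step 2: Every $H$ with $f(H,\bD)\ge1$ gives a $\lambda$-balanced family.} Since $f(H_0,\bD)\ge1$, \eqref{comparable} gives $\|M\|_\op^2\le8$. The $a_i(H)$ are $2\kappa$-balanced on some set $B$ of at least $n-m$ rows. Assumption {\bf A1} forces $n>2m$, so $|B|\ge m\ge d$. Averaging \eqref{change} over $B$ yields
\[
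\|MM^\top-I\|\le(2\kappa+8\kappa)\bigl(\sqrt{d/|B|}+\ell\bigr)\le20\kappa\ell .
\]
By \eqref{change} again, the full family is $28\kappa$-balanced.

\emph{Step 3: The error for such an $H$.} Before any replacement by $I$, we have $\hat G=G(\bD)+\sigma H^{1/2}vH^{1/2}$. A standard Gaussian element of $\mathbb R^d$ is distributed as $(X+X^\top)/2$, with $X$ a standard Gaussian $q\times q$ matrix. By Lemma \ref{gauss} and {\bf G1}, $\|v\|_\op\le C\sqrt{p+b}$ with probability at least $1-2\beta$. Since $H\preceq4G(\bD)/n$, on this event
\[
(1-x)G(\bD)\preceq\hat G\preceq(1+x)G(\bD),\qquad x=C\sigma\sqrt{p+b}/n .
\]
If $x\le1/2$, no replacement occurs and Lemma \ref{stable} gives $\Delta(\hat G,G(\bD))\le4x$. If $x>1/2$, this bound is trivial. Applying $\pi$ adds at most $1/(\epsilon n)$, and substituting the value of $\sigma$ gives \eqref{rate}.
\end{proof}

\subsection{Gaussian data}

Suppose now that the rows are independent draws from a nonsingular Gaussian distribution, with any mean. Let $H_0=E(z_1z_1^\top)$.

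\begin{lemma}\label{typical}
There is a universal constant $\kappa_0\ge1$, and for each $\gamma\in(0,1)$ a constant $c_\gamma>0$, with the following property. If $\max\{p,h,b\}\le c_\gamma n$, then with probability at least $1-\beta$:
\begin{itemize}
\item[(a)] $3nH_0/4\preceq G(\bD)\preceq5nH_0/4$;
\item[(b)] $G(\bD_{-A})\succeq(1-\gamma)G(\bD)$ whenever $|A|\le h$;
\item[(c)] the $a_i(H_0)$ are $\kappa_0$-balanced.
\end{itemize}
\end{lemma}

\begin{proof}
An invertible affine map of the rows changes the vectors $H_0^{-1/2}z_i$ by a common orthogonal matrix. We may therefore assume that the rows are standard Gaussian and $H_0=I$.

By {\bf G1}, applied to the data matrix and to $\sqrt n$ times the sample mean, $\|G(\bD)/n-I\|_\op\le C\sqrt{(p+b)/n}$ with probability at least $1-\beta/3$. This gives (a).

Let $Z_A$ be the matrix with rows $z_i$, $i\in A$. By {\bf G1},
\begin{equation}\label{ZA}
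P\bigl\{\|Z_A\|_\op>2\sqrt{|A|}+\sqrt p+x\bigr\}\le2e^{-x^2/2}.
\end{equation}
Take a union bound over the sets of size $h$. With probability at least $1-\beta/3$, we get $\|Z_A\|_\op^2\le C\{p+b+h\log(en/h)\}$ for all $|A|\le h$. This is at most $3\gamma n/4$ if $c_\gamma$ is small, which together with (a) gives (b).

For (c), fix a nonempty $A$ of size $s$ and let $F=\|Z_A^\top Z_A-sI\|$. Then $EF^2=s(p^2+3p)\le2ds$ and $\|\nabla F\|\le2\|Z_A\|_\op$. By {\bf G2} and \eqref{ZA}, with $r=3s\ell$,
\[
\|F\|_{L^r}\le\sqrt{2ds}+C\sqrt r\,(\sqrt s+\sqrt p+\sqrt r)\le C\bigl(\sqrt{ds}+s\ell\bigr).
\]
By Markov's inequality, $F$ exceeds $e$ times this bound with probability at most $e^{-r}=(\beta/n)^{3s}$. The sum of these probabilities over all $A$ is at most $\beta/3$.
\end{proof}

We can now state our main result.

\begin{theorem}\label{main}
Let the rows be independent draws from any nonsingular Gaussian distribution on $\mathbb R^p$.
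\begin{itemize}
\item[(a)] If $n\ge C(p^3+b)/\epsilon$, then Algorithm 2 with $\kappa=\kappa_0$ satisfies \eqref{rate} with probability at least $1-4\beta$. In particular, take $\beta=1/80$ and $n\ge Cp^3/\epsilon$. With probability at least $0.95$,
\[
\Delta(\tilde G,G(\bD))\le\frac{Cp^{3/2}\log n}{\epsilon n},
\]
and for every query the synthetic and confidential p-values differ by at most $Cp^{3/2}\log n/(\epsilon\sqrt n)$.
\item[(b)] For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ with the following property. If $n\ge C_\alpha\{pk^2\log^2(ep/k)+b\}/\epsilon$, then Algorithm 1, with inputs that do not depend on the data, satisfies $\Delta_k(\tilde G,G(\bD))\le\alpha$ with probability at least $1-2\beta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Write $\epsilon n=y(p^3+b)$. By Theorem \ref{net}, $m\le C(p^3+p^2\log\lceil\epsilon n\rceil+b)/\epsilon$. Since $p^2\log(p^3+b)\le C(p^3+b)$, we have $m/n\le C(1+\log y)/y$. For $y$ above a universal constant, Lemma \ref{typical} thus applies with $h=2m$ and $\gamma=1/3$. It gives {\bf A1} and {\bf A2}. The claims follow from Theorem \ref{fine} and \eqref{pvalues}.

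(b) Take $L=\lceil2/\alpha\rceil$ and $\gamma=1-e^{-\alpha/4}$. By Theorem \ref{net}, the number $h$ in Theorem \ref{anydata} is at most $(p\Lambda_k^2+b)/\epsilon$ times a constant depending on $\alpha$. Now combine Lemma \ref{typical}(b) with Theorem \ref{anydata}(b).
\end{proof}

\section{Lower Bounds}\label{lower}

The bounds in this section apply to any algorithm that answers all the queries, whether or not it releases synthetic data.

\subsection{Inferences about signs of coefficients}

The choice of controls lets an analyst compare a hidden integer with any number of her choosing. The signs of the coefficients can therefore carry order $p^3$ bits, although a covariance matrix has only order $p^2$ entries.

\begin{theorem}\label{lower1}
Let $p\ge32$, $3\le k\le p-1$ and $p+2\le n\le cpk^2\log(ep/k)/\epsilon$. Let $\mathcal A$ be an $\epsilon$-DP algorithm that reports a sign for each query with at most $k$ predictors. For every $M>0$ there is a nonsingular Gaussian distribution of the rows under which, with probability at least $0.98$, $\mathcal A$ reports the wrong sign for a coefficient whose confidential $t$-statistic exceeds $M$ in absolute value.
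\end{theorem}

\begin{proof}
Put
\[
s=\min\{\lfloor(k-1)/2\rfloor,\lfloor p/8\rfloor\},\qquad N=\lfloor p/(4s)\rfloor,\qquad r=p-1-2sN .
\]
Then $s\ge k/16$, $N\ge\max\{2,p/(4k)\}$ and $r\ge p/2-1$. So for small enough $c$,
\begin{equation}\label{bits}
rs^2\log N\ge\max\{10,\ 2\epsilon n\}.
\end{equation}

Let $B$ be an $r\times s$ array of integers in $\{0,\dots,N^s-1\}$. There are $N^{rs^2}$ such arrays. Let $U_0,\dots,U_{2s}$ be independent standard Gaussian variables. The $p$ variables are $U_0$, the controls
\[
V_{j,a}=U_j-aU_0\qquad(1\le j\le2s,\ \ 0\le a\le N-1),
\]
and the responses
\[
Y_l=\frac{U_0}2-\sum_{j=1}^sN^{j-1}U_j+\sum_{j=1}^sB_{lj}U_{s+j}\qquad(1\le l\le r).
\]

Choose digits $a_1,\dots,a_{2s}$, and regress $Y_l$ on $U_0$ and $V_{1,a_1},\dots,V_{2s,a_{2s}}$. This query has $2s+1\le k$ predictors. The fit is exact, and the coefficient of $U_0$ is
\begin{equation}\label{coef}
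\frac12-\sum_{j=1}^sN^{j-1}a_j+\sum_{j=1}^sB_{lj}a_{s+j},
\end{equation}
which is never zero. Let $a_1,\dots,a_s$ be the base-$N$ digits of an integer $w$. Set $a_{s+j}=1$ for one $j$, and set the other digits to zero. Then \eqref{coef} is positive exactly when $w\le B_{lj}$. So the signs of \eqref{coef} determine $B$.

The design of each such regression has full rank almost surely. Its sample partial correlation equals the sign of \eqref{coef}, and is continuous at these data. Now add independent $N(0,\eta^2)$ noise to all $p$ variables, which makes the distribution nonsingular. There are finitely many arrays and queries. Hence, for small enough $\eta$ and every $B$, with probability at least $0.99$ all these $t$-statistics have the signs of \eqref{coef} and exceed $M$ in absolute value.

Let $F_B$ be the set of outputs that report all the signs \eqref{coef} for $B$. These sets are disjoint. For any fixed dataset $\bD_0$, some $B$ therefore has $P\{\mathcal A(\bD_0)\in F_B\}\le N^{-rs^2}$. For this $B$ and every $\bD$, privacy and \eqref{bits} give
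\[
P\{\mathcal A(\bD)\in F_B\}\le e^{\epsilon n}N^{-rs^2}\le e^{-5}<0.01 .
\]
The distribution indexed by this $B$ has the stated property.
\end{proof}

Taking $k=p-1$ shows that the sample size in Theorem \ref{main}(a) is optimal up to a constant at fixed confidence. For general $k\ge3$, the bound is within a factor of order $\log(ep/k)$ of Theorem \ref{main}(b).

\subsection{Inferences about significance}

The distributions just used are nearly collinear. The next bound holds for a single well-conditioned distribution, which the algorithm may know, and it allows approximate privacy.

\begin{theorem}\label{lower2}
Let $p\ge C$, $n\ge Cp$ and $0\le\delta\le\epsilon/p$. There is a Gaussian distribution of the rows, depending only on $p$ and with condition number below $7$, under which the answers $\tilde\rho_u$ of every $(\epsilon,\delta)$-differentially private algorithm satisfy
\[
P\Bigl\{\max_u|\tilde\rho_u-\rho_u(G(\bD))|\le c\min\Bigl(\frac{p^{3/2}}{\epsilon n},\sqrt{\frac pn}\Bigr)\Bigr\}<0.95 .
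\]
\end{theorem}

\begin{proof}
Let $r=\lfloor(p-1)/2\rfloor$, and let $X_0,\dots,X_r,Y_1,\dots,Y_r$ be independent standard Gaussian variables. The observed variables are $X_1,\dots,X_r$, $Y_1,\dots,Y_r$ and $W=X_0+r^{-1/2}\sum_{j=1}^rX_j$. If $p$ is even, add one more independent standard Gaussian variable. Let $\mathbf x_i,\mathbf y_i\in\mathbb R^r$ hold the values of $X_1,\dots,X_r$ and $Y_1,\dots,Y_r$ in row $i$, and put $B=\sum_{i=1}^n\mathbf x_i\mathbf y_i^\top$. Write $\|\cdot\|_1$ for the sum of the absolute entries of a matrix.

Let $\alpha$ be the error bound in the statement. Suppose that an algorithm attains it with probability at least $0.95$.

\emph{Step 1: The answers determine $B$ approximately.} By {\bf G1}, with probability at least $0.99$, the $2r+1$ underlying variables have sample mean of squared norm at most $Cp/n$ and sample covariance $I+\Gamma$ with $\|\Gamma\|_\op\le C\sqrt{p/n}\le1/4$. Let $\mathcal E$ be the event that this holds and the error is at most $\alpha$. Then $P(\mathcal E)\ge0.94$.

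For $J\subseteq\{1,\dots,r\}$, let $\rho_{J,l}$ be the sample partial correlation of $W$ and $Y_l$ given the $X_j$ with $j\in\{1,\dots,r\}\setminus J$. It is unchanged if we replace $W$ by
\[
W_J=\Bigl(X_0+r^{-1/2}\sum_{j\in J}X_j\Bigr)\Big/w_J,\qquad w_J=\sqrt{1+|J|/r}.
\]
The variables $W_J$, $Y_l$ and the controls are orthonormal combinations of the underlying variables. Their sample covariance is therefore within $\|\Gamma\|_\op$ of the identity. By the Schur complement formula, $\rho_{J,l}$ equals the sample covariance of $W_J$ and $Y_l$ up to $O(\|\Gamma\|_\op^2)$. Centering contributes $O(p/n)$. So on $\mathcal E$, uniformly in $J$ and $l$,
\[
\sum_{j\in J}B_{jl}=n\sqrt r\,(w_J\rho_{J,l}-\rho_{\emptyset,l})+O(p^{3/2}).
\]

The released answers thus estimate each of these subset sums to within $e_0=3n\sqrt r\,\alpha+Cp^{3/2}$. Let $\tilde B$ minimize the largest discrepancy between its own subset sums and these estimates. On $\mathcal E$, each subset sum in each column of $\tilde B-B$ is at most $2e_0$ in absolute value. Taking the positive and negative entries separately gives $\|\tilde B-B\|_1\le4re_0$.

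\emph{Step 2: The answers are correlated with a block of rows.} Put
\[
h=\min\{n,\lfloor r^2/(1000\epsilon^2)\rfloor\},\qquad Q=\sum_{i\le h}\mathbf x_i\mathbf y_i^\top .
\]
Then $\alpha$ is at most a universal multiple of $c\sqrt{rh}/n$. The conditions on $p$ and $n$ make $h/r$ as large as we wish. We can therefore choose the constants so that $4re_0\le0.02\,r^2\sqrt h$.

Let $\Theta\in\{-1,1\}^{r\times r}$ hold the signs of $\tilde B-\sum_{i>h}\mathbf x_i\mathbf y_i^\top$. On $\mathcal E$ we have $\langle\Theta,Q\rangle\ge\|Q\|_1-0.04\,r^2\sqrt h$, and in any case $\langle\Theta,Q\rangle\ge-\|Q\|_1$. Conditioning on the $\mathbf x_i$ shows that $E|Q_{jl}|\ge(2/\pi)\sqrt h$. Also $E\|Q\|_1^2\le r^4h$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{corr}
E\langle\Theta,Q\rangle\ge\bigl(2/\pi-0.04-2\sqrt{0.06}\bigr)r^2\sqrt h\ge0.1\,r^2\sqrt h .
\end{equation}

\emph{Step 3: Privacy limits this correlation.} The matrix $\Theta$ is $(\epsilon,\delta)$-differentially private in each of the first $h$ rows. Fix $i\le h$, and let $\Theta'$ be computed after replacing row $i$ by an independent copy. Put $F=\mathbf x_i^\top\Theta\mathbf y_i$ and $F'=\mathbf x_i^\top\Theta'\mathbf y_i$. By independence, $EF'=0$ and $E(F')^2=r^2$. Both $|F|$ and $|F'|$ are at most $\|\mathbf x_i\mathbf y_i^\top\|_1$, whose mean is at most $r^2$.

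Condition on both datasets, and integrate the privacy inequality over the tails of the positive and negative parts. This gives
\[
EF\le EF'+(e^\epsilon-1)E|F'|+2\delta r^2\le3\epsilon r .
\]
Summing over $i\le h$ and using \eqref{corr} gives $h\ge r^2/(900\epsilon^2)$, which contradicts the choice of $h$.
\end{proof}

For $n\ge p^2/\epsilon^2$, the minimum in Theorem \ref{lower2} is its first term, which matches Theorem \ref{main}(a) up to the factor $\log n$. This range covers all of Theorem \ref{main}(a) when $\epsilon\ge1/p$. Since $dT_u/d\rho_u\ge\sqrt\nu$, the corresponding lower bound for the $t$-statistics is $cp^{3/2}/(\epsilon\sqrt n)$.

\section{Running a Verification Server in Expected Polynomial Time}\label{server}

Algorithms 1 and 2 range over all of $\cN$. A server can avoid this, because it never has to exhibit a representative matrix. It can keep an approximately private estimate secret and reveal only rounded partial correlations. As usual, running time is not treated as part of the output.

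\begin{theorem}\label{efficient}
Let $\zeta=2^{-\lceil Cp^2(p+\log L)\rceil}$. Let $\mathcal B$ be an $(\epsilon,\epsilon\zeta^2)$-differentially private algorithm that returns a rational positive semidefinite $q\times q$ matrix. There is an $\epsilon$-DP server that answers any number of adaptively chosen queries. With probability at least $1-\zeta$, all its answers are within $1/L$ of $\rho_u(\mathcal B(\bD))$. Apart from one run of $\mathcal B$, its expected set-up time and time per query are polynomial in $p$, $\log L$ and the length of $\mathcal B(\bD)$.
\end{theorem}

\begin{proof}
We use the tables from the proof of Theorem \ref{net}, with $k=p-1$. Let $N$ be their number. The realizable sign vectors of $s$ integer polynomials of degree at most $t$ in $v$ variables can be listed in time $s^{v+1}t^{O(v)}$ times a polynomial in the coefficient length (Basu et al., 1996). Apply this to \eqref{polys}. For large enough $C$, we have $N\le1/\zeta$, and a uniformly random table can be drawn in expected time at most $1/\zeta$.

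With probability $\zeta$, the server adopts a uniformly random table. Otherwise it stores $\mathcal B(\bD)$ and adopts the table of that matrix, computing entries on demand by exact arithmetic. It answers $u$ with $\lfloor L\rho_u\rfloor/L$, which is determined by the table. This gives the claims about accuracy and time.

Let $P_{\bD}(g)$ be the probability that $\mathcal B(\bD)$ has table $g$. Since $\epsilon\zeta^2\le(e^\epsilon-1)\zeta/N$, neighbors satisfy
\[
(1-\zeta)P_{\bD}(g)+\zeta/N\le e^\epsilon\{(1-\zeta)P_{\bD'}(g)+\zeta/N\}.
\]
So the adopted table is $\epsilon$-DP, and the whole interaction is post-processing.
\end{proof}

For Gaussian rows, we can take $\mathcal B$ from Theorem 1.4 of Hopkins et al.\ (2023). Their $(\epsilon,\delta)$-differentially private algorithm learns any nonsingular Gaussian distribution to a fixed total variation error, with fixed confidence, from $\tilde O(\{p^2+\log(1/\delta)\}/\epsilon)$ rows. Here $\tilde O$ hides logarithmic factors. It runs in polynomial time, allowing for dependence on the logarithm of the condition number.

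Let $\hat\Sigma$ be their covariance estimate, and set $\mathcal B(\bD)=\mathrm{diag}(1,\hat\Sigma)$. Small total variation error makes the estimated variance close in ratio to the true variance in every direction. By {\bf G1}, the same holds for the sample variance. Lemma \ref{stable} and Theorem \ref{efficient} then give a pure differentially private server with any fixed accuracy and confidence from $\tilde O(p^3/\epsilon)$ rows. By Theorem \ref{lower1}, this sample size is optimal up to logarithmic factors.

\section{Concluding Remarks}\label{conclusion}

For Gaussian data, an agency can spend its privacy budget once and support significance tests in every subset regression, with pure privacy and no bounds. The required sample size is of order $p^3/\epsilon$. Because the guarantees hold for all queries simultaneously, the agreement with the confidential data extends to regressions chosen after looking at the release. It does not correct the confidential p-values for that selection.

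The results have limits. The synthetic data preserve partial correlations and should not be used for means or for the magnitudes of coefficients. Algorithms 1 and 2 are not efficient, and we have not optimized their constants. For the efficient server we have established fixed accuracy, and not the rate in Theorem \ref{main}(a).

Three gaps remain. The upper and lower rates differ by $\log n$. The sample sizes for $k$ predictors differ by $\log(ep/k)$. Finally, Theorem \ref{anydata}(a) deletes order $p^4/\epsilon$ rows for arbitrary data, whereas order $p^3/\epsilon$ suffices under the stability condition of Theorem \ref{anydata}(b). We do not know whether the smaller number suffices for every dataset.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alabi, D. and Vadhan, S. (2022). Hypothesis testing for differentially private linear regression. \emph{NeurIPS}.

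Alon, N. (1986). The number of polytopes, configurations and real matroids. \emph{Mathematika} 33, 62--71.

arXiv:2612.20070 (2026). Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. Preprint.

Asi, H. and Duchi, J. (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. \emph{NeurIPS}.

Barrientos, A. F., Reiter, J. P., Machanavajjhala, A. and Chen, Y. (2019). Differentially private significance tests for regression coefficients. \emph{Journal of Computational and Graphical Statistics} 28, 440--453. arXiv:1705.09561.

Basu, S., Pollack, R. and Roy, M.-F. (1996). On the combinatorial and algebraic complexity of quantifier elimination. \emph{Journal of the ACM} 43, 1002--1045.

Bhaskara, A., Mahabadi, S. and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. \emph{NeurIPS}.

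Boege, T., Selover, J. and Zubkov, M. (2024). Sign patterns of principal minors of real symmetric matrices. arXiv:2407.17826.

Brown, G., Gaboardi, M., Smith, A., Ullman, J. and Zakynthinou, L. (2021). Covariance-aware private mean estimation without private covariance estimation. \emph{NeurIPS}.

Brown, G., Hopkins, S. B. and Smith, A. (2023). Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. \emph{COLT}.

Brown, G., Linder, E., Majid, M. and Singhal, V. (2026). Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.

Bun, M., Kamath, G., Steinke, T. and Wu, Z. S. (2019). Private hypothesis selection. \emph{NeurIPS}.

Bun, M., Ullman, J. and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1.

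Dinur, I. and Nissim, K. (2003). Revealing information while preserving privacy. \emph{PODS}.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. \emph{TCC}.

Fang, J., Dong, W. and Yi, K. (2022). Shifted inverse: a general mechanism for monotonic functions under user differential privacy. \emph{CCS}.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 131--148.

Goodman, J. E. and Pollack, R. (1986). Upper bounds for configurations and polytopes in $\mathbb R^d$. \emph{Discrete and Computational Geometry} 1, 219--227.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. \emph{STOC}.

Hazan, E. and Karnin, Z. (2016). Volumetric spanners: an efficient exploration basis for learning. \emph{Journal of Machine Learning Research} 17.

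Hopkins, S. B., Kamath, G., Majid, M. and Narayanan, S. (2023). Robustness implies privacy in statistical estimation. \emph{STOC}. arXiv:2212.05015.

Kazan, Z., Shi, K., Groce, A. and Bray, A. (2023). The test of tests: a framework for differentially private hypothesis testing. \emph{ICML}.

Lin, Y., Wang, E., Ma, Y.-A. and Wang, Y.-X. (2025). Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.

Magen, A. (2007). Dimensionality reductions in $\ell_2$ that preserve volumes and distance to affine spaces. \emph{Discrete and Computational Geometry} 38, 139--153.

Maurey, B. (1991). Some deviation inequalities. \emph{Geometric and Functional Analysis} 1, 188--197.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{FOCS}.

Narayanan, S. (2023). Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289.

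Nelson, P. (2018). Almost all matroids are nonrepresentable. \emph{Bulletin of the London Mathematical Society} 50, 245--248.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206.

Reiter, J. P., Oganian, A. and Karr, A. F. (2009). Verification servers: enabling analysts to assess the quality of inferences from public use data. \emph{Computational Statistics and Data Analysis} 53, 1475--1482.

Sheen, H. and Zhou, H. H. (2026). Statistical analysis of synthetic data with verification: a linear regression framework. arXiv:2610.40254.

Sheffet, O. (2017). Differentially private ordinary least squares. \emph{ICML}.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133, 167--178.

\endgroup
\end{document}
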